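# Learning Reduces to Planning in Infinite-Horizon Average-Reward POMDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the computation needed to learn an unknown average-reward POMDP from one trajectory. Existing algorithms with $\widetilde{\mathcal O}(\sqrt T)$ regret optimize jointly over models and policies, which a planner for known models does not do. Spectral estimators are efficient, but they rely on undirected exploration to visit every hidden state. We show that an ordinary approximate planner suffices for both exploration and control. Our first procedure, `Frontier Spectral Estimation`, extracts a valid model of the explored region and plans a way out of it. It recovers every weakly revealing, jointly invertible POMDP of finite diameter, even when random play needs exponential time to reach some states. Building on it, `Frontier Spectral UCB` attains expected regret $\widetilde{\mathcal O}(\sqrt T)$ against the optimal history-dependent policy, with polynomial dependence on all problem parameters. Both run in polynomial time apart from calls to the planner. Those calls involve at most one extra hidden state and lose at most a factor of two in observability.

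## 1 Introduction

In a Markov Decision Process (MDP), an agent that can plan can also learn efficiently. It fits a model of the states it knows and asks a planner either to exploit that model or to leave it [16, 17]. This reduction lets progress on planning carry over to learning.

For Partially Observable MDPs (POMDPs), the known guarantees need more than a planner. Russo, Metelli and Restelli [21] obtain $\widetilde{\mathcal O}(\sqrt T)$ regret by combining spectral estimation with optimism. Their algorithm maximizes the average reward over all policies *and all models in a confidence set*. Their analysis also needs every transition probability to be positive, so that each state is reached whatever the agent does. They leave the removal of that assumption open. Likelihood-based methods explore without it in the episodic setting, but again search over nonconvex sets of models [18].

The two limitations are linked. A planner needs a valid POMDP as input, and tensor decomposition supplies one only after every state has been visited often. Visiting every state may in turn require a planner. This leads to our question: *Can an agent that knows how to plan in POMDPs explore an unknown one and reach $\sqrt T$ regret in polynomial time?*

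**Contributions.** We answer affirmatively, under assumptions weaker than those of the regret bound in [21].

- We give a spectral procedure that works before all states are covered and needs no gap between frequent and rare states. With a planner, it recovers all parameters in time polynomial in the diameter (Section 5).
- We give a polynomial-time reduction from $\widetilde{\mathcal O}(\sqrt T)$-regret learning to approximate planning. It uses no optimistic planning, likelihood maximization or posterior sampling (Section 6).
- The regret bound allows zero transition probabilities and singular transition matrices. Its constants depend on the model only, and not on the policies played.

## 2 Preliminaries

We write $\|\cdot\|$ for the $\ell_1$ norm of a vector or tensor and for the induced $\ell_1$ norm of a matrix. The symbols $\sigma_S$, $\dagger$ and $e_i$ denote the $S$-th singular value, the pseudo-inverse and a basis vector. Vector inequalities are entrywise.

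**Partially Observable MDP.** There are $S$ hidden states, $A$ actions and $O$ observations. A model $\theta=(\mathbb O,(P_a)_a)$ consists of column-stochastic matrices $\mathbb O\in\mathbb R^{O\times S}$ and $P_a\in\mathbb R^{S\times S}$. At time $t$, the agent sees $o_t\sim\mathbb Oe_{s_t}$, receives a known reward $r(o_t)\in[0,1]$ and plays $a_t$. Then $s_{t+1}\sim P_{a_t}e_{s_t}$. The initial state is arbitrary and there are no resets. We put $E_o=\operatorname{diag}(\mathbb O(o|\cdot))$. The distance $\|\theta-\theta'\|$ is the largest distance between corresponding matrices.

**Policies and Beliefs.** We let a policy choose a *rule* $f_t$, mapping observations to actions, before it sees $o_t$. It then plays $a_t=f_t(o_t)$. Let $\mathcal F_t$ be the agent's information before $o_t$. The *belief* $q_t$ is the law of $s_t$ given $\mathcal F_t$, and the *prediction* is $p_t=\mathbb Oq_t$. After $(o,a)$, a belief $q$ becomes $q^{o,a}\propto P_aE_oq$.

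**Planning.** For a reward $g(s,o,a)$, let $\bar g(q,f)=\sum_{s,o}q(s)\mathbb O(o|s)g(s,o,f(o))$. The optimal $n$-step values satisfy $V_0=0$ and

$$V_n(q)=\max_f\Big\{\bar g(q,f)+\sum_o(\mathbb Oq)(o)\,V_{n-1}(q^{o,f(o)})\Big\}.\tag{1}$$

The maximum separates over $o$. Thus $AO$ evaluations of $V_{n-1}$ to accuracy $\varepsilon$ give a rule within $2\varepsilon$ of the maximum. We call this step *lookahead*.

**Observable Operators.** If $\mathbb O$ has full column rank, set $B_{o,a}(\theta)=\mathbb OP_aE_o\mathbb O^\dagger$ [12, 15]. Whenever $f_t(o)=a$,

$$\mathbb E\big[\mathbf 1\{o_t=o\}\,e_{o_{t+1}}\mid\mathcal F_t\big]=B_{o,a}(\theta)\,p_t.\tag{2}$$

## 3 Related Works

**Average-Reward POMDPs.** `SM-UCRL` [3] competes with stochastic memoryless policies. Against the optimal policy, `SEEU` [24] has regret $\widetilde{\mathcal O}(T^{2/3})$. The rate $\widetilde{\mathcal O}(\sqrt T)$ appears in [22] for a known observation model and in [21] for an unknown one. These last three works assume positive transitions and select optimistic models. Posterior sampling [13] uses an ordinary planner, but it needs posterior samples and bounds Bayesian regret.

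**Parameter Recovery.** The estimators of [9, 23] use undirected exploration. The recent likelihood bounds of [25] are polynomial in the inverse of the smallest stationary state probability of the behavior policy. Under our assumptions, that probability can be exponentially small for uniform play.

**Computation in Episodic Problems.** `OOM-UCB` [15] and `OMLE` [18] need neither invertibility nor reachability, but they optimize over nonconvex confidence sets. The method of [11] replaces optimistic model selection by a bonus and still maximizes a likelihood. Oracle-efficient results for MDPs likewise pair a planner with an estimation oracle [10]. The algorithm of [8] uses no oracle and takes quasi-polynomial time and samples at constant observability. To our knowledge, no earlier polynomial-time reduction to planning handles directed exploration with unknown stochastic transitions and an unknown noisy observation model.

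Table 1: Comparison with the closest algorithms.

| | SEEU [24] | Mixed Spectral UCRL [21] | OMLE [18] | This work |
|---|:-:|:-:|:-:|:-:|
| Works without resets | ✓ | ✓ | ✗ | ✓ |
| Allows zero transition probabilities | ✗ | ✗ | ✓ | ✓ |
| Rank condition on transitions | each action | each action | none | joint |
| Polynomial time given a planner | ✗ | ✗ | ✗ | ✓ |
| Regret exponent | $2/3$ | $1/2$ | $1/2$ | $1/2$ |

**Borrowed Ideas.** Planning to leave the known region comes from [17]. Describing a hidden state by its backward probabilities, and merging states on which these agree, comes from block MDPs [5, 19], where each observation determines the state. We also use elliptical bonuses with determinant doubling [1] and Le Cam's idea of linearizing at a preliminary estimate. Filter stability under observability goes back to [6, 7]. We prove the form that we need.

## 4 Problem Formulation

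The agent knows $S$ and the constants $\gamma,\sigma,D$ below.

**Assumption 4.1 (Weakly Revealing).** $\|\mathbb Ov\|\ge\gamma\|v\|$ for all $v\in\mathbb R^S$, where $\gamma>0$.

This is the usual condition up to polynomial factors. It follows from $\sigma_S(\mathbb O)\ge\gamma\sqrt S$ and implies $\sigma_S(\mathbb O)\ge\gamma/\sqrt O$.

**Assumption 4.2 (Joint Invertibility).** All eigenvalues of $\sum_aP_a^\top P_a$ and of $\sum_aP_aP_a^\top$ are at least $\sigma^2>0$.

One action with $\sigma_S(P_a)\ge\sigma$ suffices. The assumption can also hold when every $P_a$ is singular.

**Assumption 4.3 (Finite Diameter).** For all states $s,s'$, some policy started at $s$ reaches $s'$ in expected time at most $D$, a positive integer.

This is the diameter of [14], restricted to policies that see only observations. The policy may depend on $(s,s')$ and need not know when it has arrived. If all transition probabilities are at least $\epsilon$, then $D=\lceil1/\epsilon\rceil$ works. The assumptions also cover a combination lock with noisy state labels and a waiting action, where uniform play needs exponential time. Throughout, $H=2D$.

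**Planning Oracle.** Given an explicit POMDP, a reward $g$, a belief $q$, a horizon $n$ and an accuracy $\varepsilon$, the oracle returns $V_n(q)$ to within $\varepsilon$. We require a correct answer only when:

- the POMDP has at most $S+1$ states, $O+1$ observations and $2AO$ actions;
- its observation matrix satisfies Assumption 4.1 with $\gamma/2$;
- $n$, $\max|g|$ and $1/\varepsilon$ are polynomially bounded.

These restrictions matter. Unrestricted planning is PSPACE-hard [20], so an unrestricted oracle could carry out a model search encoded in a larger, unrelated POMDP.

We count arithmetic operations and oracle calls, and treat linear programming and matrix factorization as polynomial-time primitives. We write $x\lesssim y$ if $x\le Ky$ for a fixed polynomial $K$ in $S,A,O,D,1/\gamma,1/\sigma$. In the regret analysis, $K$ may also depend polynomially on $\log T$. These polynomials are universal, so the algorithms may use them.

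**Learning Objective.** Let $\rho^*$ be the supremum of the long-run average reward over all policies and initial distributions. The regret is $\mathcal R_T=T\rho^*-\sum_{t<T}r(o_t)$.

## 5 The POMDP Estimation Procedure

### 5.1 The Multi-View Model

We collect data in rounds $0,\dots,S$, each made of $N$ blocks. A block consists of a *roll-in* followed by a *probe*. The probe first plays $j$ uniform actions, where $j\ge0$ has probability $2^{-j-1}$. It then plays three more uniform actions and records $(o_0,a_0,o_1,a_1,o_2)$ from those steps.

Let $\xi_i$ be the law of the state after the roll-in of block $i$, given the whole past and the hidden state at the start of the block. Put $\bar P=A^{-1}\sum_aP_a$. At the end of a round, sum over all blocks so far and define

$$\xi=\frac1N\sum_i\xi_i,\qquad d=\sum_{j\ge0}2^{-j-1}\bar P^j\xi,\qquad\mu=\bar Pd.$$

The unknown vector $\mu$ measures how often each state has been probed. The geometric delay gives $\bar Pd\le2d$, and hence

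$$\tfrac12\bar P\xi\le\mu\le2d,\qquad P_a\mu\le2A\mu,\qquad\|\mu\|\le S+1.\tag{3}$$

By (3) and Assumption 4.3, all entries of $\mu$ are positive, although some may be exponentially small.

The empirical tensor and its counterpart built from conditional expectations are

$$\widehat X=\frac AN\sum_ie_{(o_0,a_0)}\otimes e_{o_1}\otimes e_{(a_1,o_2)},\qquad X=\sum_sUe_s\otimes\mathbb Oe_s\otimes We_s.$$

Here $U$ stacks the matrices $A^{-1}\mathbb O\operatorname{diag}(d)P_a^\top$ over $a$, and $W$ stacks the matrices $\mathbb OP_a$. We always have $\sigma_S(W)\ge\gamma\sigma/\sqrt O$. The matrix $U$, however, can be nearly singular until exploration is complete. Even two frequent states may be impossible to separate if they are entered from the same place.

### 5.2 The Frontier Spectral Estimation Procedure

We therefore group the states. Define the *signature* $\Lambda_s=Ue_s/\mu(s)$, which is the law of $(o_0,a_0)$ given that the next state is $s$.

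Draw $\chi$ uniformly from $[0,1]^{OA}$ and put $\lambda_s=\chi^\top\Lambda_s\in[0,1]$. Cut the real line into *cells* of width $w\le1$, with a uniformly random offset. We say that $s$ belongs to the cell containing $\lambda_s$. The draw is *good* if, for all $s,s'$,

$$\|\Lambda_s-\Lambda_{s'}\|_\infty\le4S^2|\lambda_s-\lambda_{s'}|,\qquad\operatorname{dist}(\lambda_s,\text{cell boundaries})\ge\frac w{8S}.\tag{4}$$

For a cell $c$, let $F_c$ be the diagonal indicator matrix of its states, and let $\mu_c=\|F_c\mu\|$. If the cell contains a state, put $\omega_c=F_c\mu/\mu_c$. The stochastic matrix $\Pi=\sum_c\omega_c\mathbf 1^\top F_c$ redraws a state within its cell.

The first lemma says that this redrawing barely changes the transitions out of frequent states. The second lets us compute with cells without finding the states inside them.

**Lemma 5.1 (Merging).** *A draw is good with probability at least $1/2$. For a good draw, $\mu(s)\|P_ae_s-\Pi P_ae_s\|\lesssim w$ for all $s,a$.*

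**Lemma 5.2 (Splitting).** *Suppose the draw is good and $\|\widehat X-X\|\le\varepsilon\le1$. Let $\widehat p$ satisfy $\|\widehat p-\mathbb Ov\|\le\varepsilon$ for an unknown $v$ with $0\le v\le2A\mu$. A linear program of size polynomial in $A,O,1/\varepsilon$ yields vectors $\widehat p_c$ such that*

$$\sum_c\|\widehat p_c-\mathbb OF_cv\|\lesssim\varepsilon/w.$$

Neither bound depends on $\min_s\mu(s)$.

**The Cell Model.** Summing $X$ over its first mode gives $M=\mathbb O\operatorname{diag}(\mu)W^\top$. Apply Lemma 5.2 to each column of $M$ to estimate $\mathbb OF_c\operatorname{diag}(\mu)W^\top$. In this matrix, the part of row $o$ belonging to action $a$ is $\mathbb OP_aE_oF_c\mu$. By (3), the lemma applies again to that vector. Summing the entries of its output estimates

$$J(c,o,a,c')=\mathbf 1^\top F_{c'}P_aE_oF_c\mu.$$

After negative entries are set to zero, the estimate satisfies

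$$\sum_{c'}|\widehat J(c,o,a,c')-J(c,o,a,c')|\lesssim\varepsilon/w^2.\tag{5}$$

Fix an action $a^\circ$ and set $\tau=1/(32AS^3(H+2))$. We *keep* cell $c$ if $\widehat\mu_c:=\sum_{o,c'}\widehat J(c,o,a^\circ,c')\ge\tau/2$. The *cell model* has the kept cells as states, with

$$\widehat{\mathbb O}(o|c)\propto\sum_{c'}\widehat J(c,o,a^\circ,c'),\qquad\widehat P(c'|c,o,a)\propto\widehat J(c,o,a,c').$$

A zero vector is normalized arbitrarily. All other cells are merged into an absorbing state $\bot$, which emits a new observation.

These transitions depend on the observation. To obtain an ordinary POMDP, we use actions $(a,o')$ with transitions $\widehat P(\cdot|c,o',a)$. The reward is zero at $\bot$, and elsewhere it is

$$g(c,o,(a,o'))=\widehat P(\bot|c,o',a)-\mathbf 1\{o'\ne o\}.$$

Let $\pi_c$ be the $H$-step lookahead policy for this POMDP started at $c$. We execute it by playing the component $a$. After a mismatch $o'\neq o$, or an observation of model probability zero, it continues arbitrarily.

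---

**Algorithm 1** `Frontier Spectral Estimation`

1. In round $0$, run $N$ probes with empty roll-ins.
2. In each round $k=1,\dots,S$, freeze $\widehat X$ at its value after round $k-1$ and repeat $N$ times:
   - Draw a fresh $\chi$ and offset, build the cell model, and pick a kept cell $c$ uniformly.
   - Roll in with two uniform actions followed by $\pi_c$. Interrupt the roll-in after an independent number of steps, uniform on $\{0,\dots,H+1\}$.
   - Run a probe.
3. Decompose the final $\widehat X$ into $S$ rank-one terms and read off a model $\bar\theta$.

---

The width $w$ and the tolerances are inverse polynomials fixed in Appendix A. If inaccurate data leave a step undefined, the agent plays arbitrarily.

**Theorem 5.3.** *Let Assumptions 4.1–4.3 hold and let $\delta\in(0,1/2)$. Suppose $N\ge K\log(1/\delta)$ for a suitable polynomial $K$. Algorithm 1 takes at most $(S+1)(2D+5)N$ steps in expectation, and runs in polynomial time given the planning oracle. With probability at least $1-\delta$, up to a relabeling of the states,*

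$$\|\bar\theta-\theta\|\lesssim\sqrt{\log(1/\delta)/N}.$$

## 6 Frontier Spectral UCB

Committing to the output of Algorithm 1 balances $N$ against $T/\sqrt N$, which leads to the rate $T^{2/3}$. To reach $\sqrt T$, we must also learn from the data collected while exploiting. Tensor decomposition is unreliable on those data: under the rule $a_t=o_t$, for instance, the middle view is constant given the action. We use identity (2), which holds under every policy.

Run Algorithm 1 with $N=\lceil\sqrt T\rceil$ and $\delta=1/T$. Let $\eta/2\lesssim T^{-1/4}$ be its error bound, taken at least $2T^{-2}$. Put $\iota=1/(OT^2)$ and define the polytope of models

$$\Theta=\{\theta':\|\theta'-\bar\theta\|\le\eta,\ \text{all entries of }\theta'\text{ are at least }\iota\}.$$

Let $\widetilde B_{o,a}$ be the first-order Taylor expansion of $B_{o,a}$ at $\bar\theta$. Its error on $\Theta$ is of order $T^{-1/2}$, which is small enough to make model fitting a linear program.

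Optimism comes from a bonus that is a norm of the prediction. A POMDP reward must be linear in the belief, but an $\ell_\infty$ norm is a maximum of $2O$ linear functions. We let the planner choose among them through *extended actions* $b=(a,j,\pm)$, where $j\le O$. Such an action has the same dynamics as $a$. The bonus scale $\Gamma\lesssim\sqrt T$ is fixed in Appendix B.

---

**Algorithm 2** `Frontier Spectral UCB`

Compute $\bar\theta$. Start with an empty list $\mathcal D_{o,a}$ of vector pairs for each $(o,a)$. Until time $T$, repeat the following episode.

1. Choose $\theta'\in\Theta$ minimizing $\max_{o,a}\max_{(x,y)\in\mathcal D_{o,a}}\|y-\widetilde B_{o,a}(\theta')x\|$.
2. Set $\Sigma_{o,a}=T^{3/2}I+\sum_{(x,y)\in\mathcal D_{o,a}}xx^\top$. For $b=(a,j,\pm)$, set $\ell_{o,b}=\pm e_j^\top\Sigma_{o,a}^{-1/2}$ and
$$g(s,o,b)=r(o)+\Gamma\,\frac{\ell_{o,b}\,\mathbb O'e_s}{\mathbb O'(o|s)}.$$
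3. Set the belief $q'_0$ to uniform, and set all $x_{o,b},y_{o,b}\in\mathbb R^O$ to zero.
4. At step $t=0,1,\dots$ of the episode:
   - Compute the lookahead rule $f_t$ for $(\theta',g)$ at $q'_t$ with horizon $T-t$. Use one oracle call of accuracy $1/T$ for each $(o,a)$.
   - Observe $o_t$, play $f_t(o_t)$, and update $q'_t$ using $\theta'$.
   - For every $o$, add $e_{o_t}$ to $x_{o,f_t(o)}$. Add $e_{o_{t+1}}$ to $y_{o_t,f_t(o_t)}$ once it is seen.
5. Stop as soon as some $|\ell_{o,b}x_{o,b}|\ge1$. Take one spare step to see the last observation. Append that pair $(x_{o,b},y_{o,b})$ to $\mathcal D_{o,a}$.

---

### 6.1 Regret Analysis

**Theorem 6.1.** *Under Assumptions 4.1–4.3, for every $T\ge2$ and every initial distribution, Algorithm 2 satisfies*

$$\mathbb E[\mathcal R_T]\le\operatorname{poly}\big(S,A,O,D,1/\gamma,1/\sigma,\log T\big)\,\sqrt T.$$

*Its running time and its number of oracle calls are polynomial in the same parameters and $T$.*

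The rate $\sqrt T$ is optimal even for fully observed problems with two states [14]. Since the reduction adds at most one hidden state, it also gives an unconditional algorithm.

**Corollary 6.2.** *For every fixed $S$, the bound of Theorem 6.1 is attained in polynomial time with no oracle.*

*Proof.* The function $V_n$ is $n\max|g|$-Lipschitz. Recursion (1), with beliefs rounded to a grid of mesh $\varepsilon/(n^2\max|g|)$, therefore answers a query to accuracy $\varepsilon$. For fixed $S$, this grid has polynomial size. ∎

## 7 Conclusions and Future Directions

For weakly revealing, jointly invertible POMDPs of finite diameter, an approximate planner is enough to explore, to recover the model and to achieve $\sqrt T$ regret in polynomial time. The result is theoretical. Its polynomial factors are large and have not been optimized, and the regret bound holds in expectation.

Parameter recovery needs some condition like Assumption 4.2: if all transition columns are equal, the observations are i.i.d. Whether the reduction for regret survives without that assumption remains open.

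## References

[1] Y. Abbasi-Yadkori, D. Pál, C. Szepesvári. Improved algorithms for linear stochastic bandits. NeurIPS, 2011.

[2] A. Anandkumar, R. Ge, D. Hsu, S. Kakade, M. Telgarsky. Tensor decompositions for learning latent variable models. JMLR, 2014.

[3] K. Azizzadenesheli, A. Lazaric, A. Anandkumar. Reinforcement learning of POMDPs using spectral methods. COLT, 2016.

[4] A. Bhaskara, M. Charikar, A. Moitra, A. Vijayaraghavan. Smoothed analysis of tensor decompositions. STOC, 2014.

[5] S. Du, A. Krishnamurthy, N. Jiang, A. Agarwal, M. Dudík, J. Langford. Provably efficient RL with rich observations via latent state decoding. ICML, 2019.

[6] E. Even-Dar, S. Kakade, Y. Mansour. The value of observation for monitoring dynamic systems. IJCAI, 2007.

[7] N. Golowich, A. Moitra, D. Rohatgi. Planning in observable POMDPs in quasipolynomial time. arXiv:2201.04735.

[8] N. Golowich, A. Moitra, D. Rohatgi. Learning in observable POMDPs, without computationally intractable oracles. NeurIPS, 2022.

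[9] Z. Guo, S. Doroudi, E. Brunskill. A PAC RL algorithm for episodic POMDPs. AISTATS, 2016.

[10] H. Hu, J. Qian, D. Simchi-Levi. Model-based reinforcement learning with double oracle efficiency in policy optimization and offline estimation. arXiv:2605.00393.

[11] R. Huang, Y. Liang, J. Yang. Provably efficient UCB-type algorithms for learning predictive state representations. ICLR, 2024.

[12] H. Jaeger. Observable operator models for discrete stochastic time series. Neural Computation, 2000.

[13] M. Jafarnia-Jahromi, R. Jain, A. Nayyar. Online learning for unknown partially observable MDPs. AISTATS, 2022.

[14] T. Jaksch, R. Ortner, P. Auer. Near-optimal regret bounds for reinforcement learning. JMLR, 2010.

[15] C. Jin, S. Kakade, A. Krishnamurthy, Q. Liu. Sample-efficient reinforcement learning of undercomplete POMDPs. NeurIPS, 2020.

[16] M. Kearns, D. Koller. Efficient reinforcement learning in factored MDPs. IJCAI, 1999.

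[17] M. Kearns, S. Singh. Near-optimal reinforcement learning in polynomial time. Machine Learning, 2002.

[18] Q. Liu, A. Chung, C. Szepesvári, C. Jin. When is partially observable reinforcement learning not scary? COLT, 2022.

[19] D. Misra, M. Henaff, A. Krishnamurthy, J. Langford. Kinematic state abstraction and provably efficient rich-observation reinforcement learning. ICML, 2020.

[20] C. Papadimitriou, J. Tsitsiklis. The complexity of Markov decision processes. Mathematics of Operations Research, 1987.

[21] A. Russo, A. M. Metelli, M. Restelli. Spectral learning for infinite-horizon average-reward POMDPs. NeurIPS, 2025.

[22] A. Russo, A. M. Metelli, M. Restelli. Achieving $\widetilde{\mathcal O}(\sqrt T)$ regret in average-reward POMDPs with known observation models. arXiv:2501.18790.

[23] S. Shaw, T. Manderson, C. Kessens, N. Roy. Toward learning POMDPs beyond full-rank actions and state observability. arXiv:2601.18930.

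[24] Y. Xiong, N. Chen, X. Gao, X. Zhou. Sublinear regret for learning POMDPs. arXiv:2107.03635.

[25] J. Zhang, S. Amin, J. Zhang, P. Jaillet. From likelihood convergence to parameter convergence in POMDPs. arXiv:2611.12575.

## Appendix Organization

- Appendices A and B prove Theorems 5.3 and 6.1.
- Appendix C proves the merging and splitting lemmas.
- Appendix D proves the belief error and span bounds used in Appendix B.

## A Proof of Theorem 5.3

We use the following standard result.

**Proposition A.1 (Robust tensor decomposition [2, 4]).** *Let a third-order tensor with dimensions at most $n$ be a sum of $S$ rank-one terms. Suppose all $S$ singular values of each of its three factor matrices lie in $[1/K,K]$. Given the tensor to accuracy $\varepsilon\le1/\operatorname{poly}(n,K)$, a randomized polynomial-time algorithm returns the rank-one terms, up to order, to accuracy $\operatorname{poly}(n,K)\,\varepsilon$ with probability at least $3/4$.*

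To reduce the failure probability to $\delta/2$, repeat the algorithm $\mathcal O(\log(1/\delta))$ times and keep an output that is close, after matching terms, to a majority of the outputs.

**Concentration.** Each entry of $\widehat X-X$ is $A/N$ times a sum of at most $(S+1)N$ martingale differences bounded by one. By Azuma's inequality and a union bound, with probability at least $1-\delta/2$, the end of every round satisfies

$$\|\widehat X-X\|\le\varepsilon_N\lesssim\sqrt{\log(1/\delta)/N}.$$

We work on this event.

**Choice of Parameters.** Put $\kappa=\gamma/(40S^2)$ and $\tau'=\tau/(32S(H+1))$. We choose $w$ first and then the tolerance $\varepsilon$ of Lemma 5.2. The hypothesis on $N$ ensures $\varepsilon_N\le\varepsilon$. The planner is called with accuracy $\kappa/(2H)$.

Fix a round and a good draw, and let $\mu$ be the vector at the start of the round. Call $s$ *light* if $\mu(s)<\tau$. By (5), we can ensure $|\widehat\mu_c-\mu_c|\le\tau/4$. Every kept cell then has $\mu_c\ge\tau/4$, so at most $S$ cells are kept. Every state outside the kept cells is light. At least one cell is kept, since $\|\mu\|\ge1$. We call entering a cell that is not kept an *exit*.

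Consider the *redrawn process*, which has observation matrix $\mathbb O$, has transitions $\Pi P_a$ and starts from $\omega_c$ for a kept $c$. Given the past and the current cell $c'$, its state has law $\omega_{c'}$. Under any policy, therefore,

$$\Pr(s_t=s)\le4\mu(s)/\tau\quad\text{for every }s\text{ in a kept cell}.\tag{6}$$

Couple it with the true process started from $\omega_c$, until the first exit. By (6) and Lemma 5.1, the coupling fails at any one step with probability at most

$$\sum_s\frac{4\mu(s)}\tau\max_a\|P_ae_s-\Pi P_ae_s\|\lesssim w.$$

We can thus choose an inverse polynomial $w$ such that:

**(i)** the coupling fails within $H$ steps with probability at most $\kappa$, and $\|\bar Pe_s-\Pi\bar Pe_s\|\le\kappa$ for every $s$ that is not light.

In the redrawn process, from cell $c$ under rule $f$, the pair $(o,c')$ has probability $J(c,o,f(o),c')/\mu_c$. For a kept $c$, the vector $\widehat{\mathbb O}(o|c)\widehat P(\cdot|c,o,a)$ is $\widehat J(c,o,a,\cdot)/\mu_c$ rescaled to have mass $\widehat{\mathbb O}(o|c)$. By (5), the masses before and after rescaling both differ from $(\mathbb O\omega_c)(o)$ by $\lesssim\varepsilon/w^2$. The vector therefore differs from $J(c,o,a,\cdot)/\mu_c$ by $\lesssim\varepsilon/w^2$. We can choose an inverse polynomial $\varepsilon$ such that:

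**(ii)** under every policy, the probabilities of an exit within $H$ steps in the cell model and in the redrawn process differ by at most $\kappa$, and $\|\widehat{\mathbb O}(\cdot|c)-\mathbb O\omega_c\|\le\kappa$.

The vectors $\omega_c$ have disjoint supports. Hence the columns $\mathbb O\omega_c$ satisfy Assumption 4.1 with $\gamma$, and the queried POMDP satisfies it with $\gamma-\kappa\ge\gamma/2$.

**The Planner Finds an Exit.** Suppose some state $s^*$ has $\mu(s^*)<\tau'$, and fix a kept cell $c$. Some state has probability at least $1/S$ under $\omega_c$. By Assumption 4.3 and Markov's inequality, some policy started from $\omega_c$ visits $s^*$ within $H$ steps with probability at least $1/(2S)$.

Under that policy, the redrawn process visits $s^*$ or exits with probability at least $1/(2S)-\kappa$, by (i). By (6), it visits $s^*$ before exiting with probability at most $4(H+1)\tau'/\tau=1/(8S)$. By (ii), the best exit probability in the cell model is therefore at least $3/(8S)-2\kappa$.

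In the queried POMDP, the value of a policy is its exit probability minus its expected number of mismatches before reaching $\bot$. This has two consequences. The optimal value is at least the best exit probability of the cell model. Also, the value of any policy is at most its probability of exiting with no mismatch.

Lookahead loses at most $\kappa$ in total. Applying (ii) and (i) once more, $\pi_c$ run in the true POMDP from $\omega_c$ visits a light state within $H$ steps with probability at least

$$\frac3{8S}-5\kappa\ge\frac1{4S}.\tag{7}$$

**Each Round Makes Progress.** Keep the supposition $\min_s\mu(s)<\tau'$. Consider an uninterrupted roll-in $s_0,\dots,s_{H+2}$, and condition on a good draw and on $s_1$.

If $s_1$ is light, a light state has been visited. Otherwise, by (i), the law of $s_2$ is within $\kappa$ of a mixture of the $\omega_c$. A component that is not kept is supported on light states. A kept component matches the algorithm's choice of cell with probability at least $1/S$, and then (7) applies. In either case a light state is visited with probability at least $1/(4S^2)-\kappa\ge1/(8S^2)$.

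The draw is good with probability at least $1/2$. Writing $\mathcal L$ for the set of light states, we get

$$\sum_{t=1}^{H+2}\Pr(s_t\in\mathcal L)\ge\frac1{16S^2}.$$

Now $P_a\le A\bar P$ entrywise, and $\xi_i$ is the average of the laws of $s_0,\dots,s_{H+1}$. It follows that $(\bar P\xi_i)(\mathcal L)\ge1/(16AS^2(H+2))=2S\tau$.

Block $i$ adds at least $\bar P\xi_i/(2N)$ to $\mu$. The round therefore adds at least $S\tau$ to $\mu(\mathcal L)$, so some state stops being light. Since $\mu$ only increases, after $S$ rounds we must have $\min_s\mu(s)\ge\tau'$.

**Recovering the Parameters.** By (3), $d\ge\tau'/2$ entrywise. Assumptions 4.1 and 4.2 give $\sigma_S(U)\ge\gamma\sigma\tau'/(2A\sqrt O)$. Proposition A.1 then recovers each term $Ue_s\otimes\mathbb Oe_s\otimes We_s$ with error $\lesssim\varepsilon_N$.

The second and third marginals of this term are $A\mu(s)\mathbb Oe_s$ and $\mu(s)We_s$. Normalizing them estimates $\mathbb O$ and each $\mathbb OP_a$. Multiplying by the estimated $\mathbb O^\dagger$ gives $P_a$, and we project all columns onto the simplex. Each step increases the error by at most a polynomial factor. ∎

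## B Proof of Theorem 6.1

We may assume that $T$ exceeds any fixed polynomial in the parameters and $\log T$. Otherwise $\mathcal R_T\le T\lesssim\sqrt T$ under any behavior. Algorithm 1 costs $\lesssim\sqrt T$ expected regret and fails with probability at most $1/T$. Condition on its success, and label the states so that $\|\bar\theta-\theta\|\le\eta/2$.

**Notation.** Put $\beta=1/(4S^2(H+1))$. Call a model *regular* if:

- all its entries are at least $\iota$;
- it satisfies Assumption 4.1 with $\gamma/2$;
- some randomized policy, stopped within $H$ steps, ends in each state with probability at least $\beta$ from every start.

The set $\mathcal B$ of beliefs with all entries at least $\iota$ is invariant under the updates of a regular model.

Every $\theta'\in\Theta$ is regular. The first condition holds by definition, and the second holds because $\|\theta'-\theta\|\le2\eta$. For the third, choose $(s,s')$ uniformly and run the policy of Assumption 4.3 for a uniform time in $\{0,\dots,H\}$. Under $\theta$, this ends in each state with probability at least $2\beta$. Under $\theta'$, these probabilities change by at most $2H\eta\le\beta$.

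Let $C\lesssim1$ and $\Delta\lesssim1$ be the constants of Lemmas D.2 and D.4. Let $\theta^\circ\in\Theta$ be obtained by mixing each column of $\theta$ with the uniform distribution, with weight $T^{-2}$. Write $V^\circ$ and $\rho^\circ$ for its values and gain under the reward $r$.

The largest $n$-step value of $\theta$ is subadditive in $n$, so at $n=T$ it is at least $T\rho^*$. Couple $\theta$ with $\theta^\circ$ for $T$ steps, mixing the initial distribution in the same way. With Lemma D.4, this gives

$$T\rho^*\le T\rho^\circ+\Delta+3.\tag{8}$$

**Number of Episodes.** An appended pair has $x^\top\Sigma_{o,a}^{-1}x\ge1$, so it at least doubles $\det\Sigma_{o,a}$. The stored vectors $x$ have total $\ell_1$ norm at most $T$. The eigenvalues of $\Sigma_{o,a}$ thus stay in $[T^{3/2},2T^2]$, and there are at most $1+AO^2\log_2(2T)\lesssim1$ episodes.

**Accuracy of the Fitted Operators.** On the ball $\|\theta'-\bar\theta\|\le\eta$ we have $\sigma_S(\mathbb O')\ge\gamma/(2\sqrt O)$. The first two derivatives of $B_{o,a}$ are therefore $\lesssim1$ on that ball. For $\theta'\in\Theta$,

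$$\|B_{o,a}(\theta')-B_{o,a}(\theta)\|\lesssim T^{-1/4},\qquad\|B_{o,a}(\theta')-\widetilde B_{o,a}(\theta')\|\lesssim T^{-1/2}.\tag{9}$$

For a given episode and $b=(a,j,\pm)$,

$$y_{o,b}-B_{o,a}(\theta)x_{o,b}=\sum_t\mathbf 1\{f_t(o)=b\}\big(\mathbf 1\{o_t=o\}e_{o_{t+1}}-B_{o,a}(\theta)e_{o_t}\big).$$

Whether $t$ belongs to the episode is determined by $\mathcal F_t$. By (2), each summand has mean zero given $\mathcal F_t$. It is $\mathcal F_{t+2}$-measurable and has norm $\lesssim1$. Apply Azuma's inequality to even and odd times separately, with a union bound over episodes, pairs $(o,b)$ and coordinates. With probability at least $1-1/T$, all stored pairs have residual $\lesssim\sqrt T$.

On this event, (9) and $\|\theta^\circ-\theta\|\le2T^{-2}$ show that the linear program has objective $\lesssim\sqrt T$ at $\theta^\circ$. The same then holds at its minimizer $\theta'$. For $\theta''\in\{\theta,\theta^\circ\}$, put $Q=B_{o,a}(\theta')-B_{o,a}(\theta'')$. Using (9) again,

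$$\|Q\Sigma_{o,a}^{1/2}\|_F^2=T^{3/2}\|Q\|_F^2+\sum_{(x,y)\in\mathcal D_{o,a}}\|Qx\|_2^2\lesssim T.$$

So there is a known $R\lesssim\sqrt T$, independent of $\Gamma$, such that

$$\|(B_{o,a}(\theta')-B_{o,a}(\theta''))p\|\le R\,\|\Sigma_{o,a}^{-1/2}p\|_\infty\quad\text{for all }o,a,p\text{ and }\theta''\in\{\theta,\theta^\circ\}.\tag{10}$$

Call an episode *valid* if (10) holds. This is determined at its start.

Set $\Gamma=C(\Delta+1)R$. Since $T$ is large, $\Gamma OT^{-3/4}\le1/4$. Also $\|\Sigma_{o,a}^{-1/2}v\|_\infty\le T^{-3/4}\|v\|$ for every $v$. The expected reward in the planner's model is therefore

$$\bar g(q,f)=r^\top\mathbb O'q+\Gamma\sum_o\ell_{o,f(o)}\mathbb O'q\ \in[-1,2].$$

Lemma D.4 applies to its values $V'$ and gain $\rho'$. The queries meet the restrictions of Section 4, since $|g|\le1+1/\iota$.

**Optimism.** Fix a valid episode and let $u$ be the uniform belief. Run the policy that attains $V_T^\circ(u)$ in the environment $\theta'$, started from $u$. Let $p'_t$ be the predictions of that environment and $p_t^\circ$ those of the policy's own filter. Lemma D.3, followed by Lemma D.2 and (10), gives

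$$\begin{aligned}V_T^\circ(u)&\le\mathbb E_{\theta'}\sum_{t<T}\big(r^\top p'_t+(\Delta+1)\|p'_t-p_t^\circ\|\big)\\&\le\mathbb E_{\theta'}\sum_{t<T}\Big(r^\top p'_t+\Gamma\sum_o\|\Sigma_{o,f_t(o)}^{-1/2}p'_t\|_\infty\Big)+C(\Delta+1).\end{aligned}$$

Extend each action $f_t(o)$ by the index and sign that attain the $\ell_\infty$ norm. The last expectation is then the value of a policy in $(\theta',g)$, so it is at most $V'_T(u)$. By (8) and Lemma D.4,

$$\rho^*-\rho'\lesssim1/T.\tag{11}$$

**Regret of a Valid Episode.** Condition on the past, and let $n$ be the length of the episode without its spare step. Now let $p_t$ be the true prediction and $p'_t=\mathbb O'q'_t$. The stopping rule keeps each $|\ell_{o,b}x_{o,b}|$ below $2$. Therefore

$$\mathbb E\sum_{t<n}\sum_o\ell_{o,f_t(o)}p_t=\mathbb E\sum_{o,b}\ell_{o,b}x_{o,b}\le4AO^2.\tag{12}$$

Extended actions with the same $a$ share one oracle value. So if $f_t(o)=(a,j,\pm)$, lookahead has chosen $\ell_{o,f_t(o)}p'_t=\|\Sigma_{o,a}^{-1/2}p'_t\|_\infty$. It follows that

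$$\|\Sigma_{o,a}^{-1/2}p_t\|_\infty\le\ell_{o,f_t(o)}p_t+2T^{-3/4}\|p_t-p'_t\|.$$

Put $Z=\mathbb E\sum_{t<n}\|p_t-p'_t\|$. Lemma D.2, (10) and (12) give

$$Z\le C(1+4AO^2R)+2CROT^{-3/4}Z.$$

The last coefficient is at most $1/2$, so $Z\lesssim\sqrt T$.

Apply Lemma D.3 to $(\theta',g)$ with lookahead error $2/T$. Replace $p'_t$ by $p_t$ in the reward, and use (12) and Lemma D.4. This yields

$$\rho'\,\mathbb En-2\Delta\le\mathbb E\sum_{t<n}r(o_t)+4AO^2\Gamma+(\Delta+2)Z+2.$$

With (11), we obtain $\mathbb E\sum_{t<n}(\rho^*-r(o_t))\lesssim\sqrt T$.

**Final Bound.** There are $\lesssim1$ episodes and spare steps. An invalid episode occurs with probability at most $1/T$, which adds at most one to the expected regret. Summing proves the bound. Each episode solves one linear program of polynomial size, and each step makes $AO$ oracle calls. ∎

## C Auxiliary Results for the Proof of Theorem 5.3

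**Proof of Lemma 5.1.** Fix two states with different signatures. Condition on all coordinates of $\chi$ except one where the signatures differ most. The first condition in (4) then fails for this pair with probability at most $1/(2S^2)$. The second fails for a given state with probability $1/(4S)$. A union bound gives total failure probability at most $1/2$.

Now fix $s,a$ and put $\psi=(\mathbb O^\dagger)^\top e_s$. Then $\|\psi\|\lesssim1$ and $\sum_o\psi_oE_o=e_se_s^\top$. Hence $d(s)P_ae_s=\sum_o\psi_oP_aE_od$. The entry of this vector at $s'$ is $\mu(s')\varphi(s')$, where

$$\varphi(s')=A\sum_o\psi_o\Lambda_{s'}(o,a).$$

By (4), $\varphi$ varies by at most $4AS^2\|\psi\|w$ within a cell. Applying $\Pi$ replaces $\varphi$ by its $\mu$-weighted average on each cell. So $d(s)\|P_ae_s-\Pi P_ae_s\|\le4AS^2\|\psi\|\,\|\mu\|\,w$, and (3) completes the proof. ∎

**Proof of Lemma 5.2.** Contracting the first mode of $X$ with $\mathbf 1$ and with $\chi$ gives

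$$M=\mathbb O\operatorname{diag}(\mu)W^\top,\qquad M'=\mathbb O\operatorname{diag}(\lambda)\operatorname{diag}(\mu)W^\top.$$

Their empirical versions $\widehat M,\widehat M'$ have error at most $\varepsilon$. Put $y^s=(W^\dagger)^\top e_s$, so that $W^\top y^s=e_s$. Let $Y\lesssim1$ be a known upper bound on $2A\sum_s\|y^s\|$.

Introduce one vector variable $y_z$ for each $z\in\varepsilon\mathbb Z\cap[0,1]$, and solve

$$\min\ \Big\|\widehat p-\widehat M\sum_zy_z\Big\|+\sum_z\|(\widehat M'-z\widehat M)y_z\|\qquad\text{subject to}\quad\sum_z\|y_z\|\le Y.$$

On the feasible set, replacing $\widehat p,\widehat M,\widehat M'$ by $\mathbb Ov,M,M'$ changes the objective by at most $(1+3Y)\varepsilon$. Call the result the *exact objective*.

For one feasible point, let $y_z$ be the sum of $(v(s)/\mu(s))\,y^s$ over the states whose $\lambda_s$ rounds down to $z$. Its exact objective is at most $\varepsilon\|v\|$. The minimizer therefore has exact objective $\lesssim\varepsilon$.

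For that minimizer, put $v_z=\operatorname{diag}(\mu)W^\top y_z$. Then $My_z=\mathbb Ov_z$ and $(M'-zM)y_z=\mathbb O\operatorname{diag}(\lambda-z)v_z$. Assumption 4.1 gives

$$\Big\|v-\sum_zv_z\Big\|+\sum_{z,s}|\lambda_s-z|\,|v_z(s)|\lesssim\varepsilon.$$

If $z$ and $\lambda_s$ lie in different cells, then $|\lambda_s-z|\ge w/(8S)$. The corresponding entries $v_z(s)$ thus have total absolute value $\lesssim\varepsilon/w$. It follows that $\sum_c\|F_cv-\sum_{z\in c}v_z\|\lesssim\varepsilon/w$. The vectors $\widehat p_c=\widehat M\sum_{z\in c}y_z$ satisfy the claim. ∎

## D Belief Error and Span Bounds

Throughout this appendix, $\theta'$ is regular and $L=\lceil128\gamma^{-2}\log(1/\iota)\rceil$. Under a deterministic policy, a history is a word $h$ of observations. Let $G_h$ be the product of the matrices $P'_aE'_o$ along $h$. The filter started at $q\in\mathcal B$ is $q_h\propto G_hq$. A *stopping time* $n$ is one for which $o_0,\dots,o_{t-1}$ determine whether $t<n$.

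**Lemma D.1 (Forgetting).** *For every deterministic policy, $q\in\mathcal B$ and $v\in\mathbb R^S$,*

$$\phi_k(v):=\sum_{|h|=k}\|(I-q_h\mathbf 1^\top)G_hv\|\le2^{1-\lfloor k/L\rfloor}\|v\|.$$

*In particular, $\sum_k\phi_k(v)\le4L\|v\|$.*

*Proof.* Let $c_k$ be the supremum of $\phi_k(v)/\|v\|$ over policies, $q$ and $v$. Since $\sum_{|h|=k}\|G_hv\|\le\|v\|$, we have $c_k\le2$.

Subtracting a multiple of $q_h$ from $G_hv$ does not change the term of any extension $h'$ of $h$. Indeed, that multiple evolves into a multiple of $q_{h'}$, which $I-q_{h'}\mathbf 1^\top$ annihilates. Hence $\phi_{k+j}(v)\le c_j\phi_k(v)$. It now suffices to show $c_L\le1/2$, and by convexity we may take $v=e_s$.

In that case $\phi_k(e_s)$ is the expected distance between the filters started at $e_s$ and at $q$, when the initial state is $s$. Since $q\ge\iota e_s$, the relative entropy between the two laws of the observations is at most $\log(1/\iota)$. The chain rule, Pinsker's inequality and observability give

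$$\frac{\gamma^2}8\sum_{k<L}\phi_k(e_s)^2\le\log(1/\iota).$$

So $\phi_k(e_s)\le1/4$ for some $k<L$, and $\phi_L(e_s)\le2\phi_k(e_s)\le1/2$. ∎

**Lemma D.2 (Prediction Error).** *Let a deterministic policy act in a model $\theta''$ whose observation matrix has full column rank, from any initial distribution. Let $p_t$ be the true predictions, and let $p'_t$ be those of the $\theta'$-filter started in $\mathcal B$. For every bounded stopping time $n$, with $C=2+8L\sqrt{SO}/\gamma$,*

$$\mathbb E\sum_{t<n}\|p_t-p'_t\|\le C\Big(1+\mathbb E\sum_{t<n}\sum_o\big\|(B_{o,f_t(o)}(\theta')-B_{o,f_t(o)}(\theta''))p_t\big\|\Big).$$

*Proof.* Consider the tree of words at which the process has not stopped. Put $z_h=\Pr(h)p_h$. The left side equals $\sum_h\|(I-p'_h\mathbf 1^\top)z_h\|$, summed over this tree.

By (2), $z_{ho}=B_{o,a}(\theta'')z_h$, where $a=f_h(o)$. Write this as $B_{o,a}(\theta')z_h+u_{ho}$, and set $u_\emptyset=z_\emptyset$. Then $\sum_h\|u_h\|$ is at most the bracket on the right side. Moreover, $z_h$ is the sum, over its prefixes $h_0$, of $u_{h_0}$ propagated from $h_0$ to $h$ by the operators of $\theta'$.

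A nonempty product of those operators has the form $\mathbb O'G\,\mathbb O'^\dagger$. Also $(I-p'_h\mathbf 1^\top)\mathbb O'=\mathbb O'(I-q'_h\mathbf 1^\top)$. Apply Lemma D.1 from the belief $q'_{h_0}$. The total contribution of $u_{h_0}$, at $h_0$ and all its extensions, is at most

$$2\|u_{h_0}\|+4L\|\mathbb O'^\dagger u_{h_0}\|\le C\|u_{h_0}\|.$$

Summing over $h_0$ proves the claim. ∎

**Lemma D.3 (Value Comparison).** *Suppose the values $V_0,\dots,V_m$ of $(\theta',g)$ have span at most $\Delta$ on $\mathcal B$. Feed the $\theta'$-filter $q'_t\in\mathcal B$ with observations whose conditional laws are $p_t$. Suppose $f_t$ is within $\varepsilon$ of the maximum in (1) for $V_{m-t}(q'_t)$. For every stopping time $n\le m$,*

$$V_m(q'_0)-\mathbb EV_{m-n}(q'_n)\le\mathbb E\sum_{t<n}\big(\bar g(q'_t,f_t)+\Delta\|p_t-\mathbb O'q'_t\|+\varepsilon\big).$$

*Proof.* In (1), replacing the weights $\mathbb O'q'_t$ by $p_t$ changes the continuation value by at most $\Delta\|p_t-\mathbb O'q'_t\|$. The new continuation value is $\mathbb E[V_{m-t-1}(q'_{t+1})\mid\mathcal F_t]$. Multiply by $\mathbf 1\{t<n\}$, take expectations and sum over $t$. ∎

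**Lemma D.4 (Span).** *There is $\Delta\lesssim1$ with the following property. For every regular model and every reward with $\bar g\in[-1,2]$, each $V_n$ has span at most $\Delta$ on $\mathcal B$. Moreover, there is a gain $\rho$ such that $|V_n(q)-n\rho|\le\Delta$ for all $n$ and $q\in\mathcal B$.*

*Proof.* Shift and scale the reward so that $\bar g\in[0,1]$, which costs a factor of three at the end. Then $V_n-j\le V_{n-j}\le V_n$. Fix any $m$. Let $\Delta_0$ be the largest span among $V_0,\dots,V_m$, and suppose it is attained by $V_n$.

We first show that $V_n$ is Lipschitz on $\mathcal B$. Run the policy that is optimal at $q'$ from the initial distribution $q$. The expected distance between the two filters at time $t$ is $\phi_t(q)=\phi_t(q-q')$, with base belief $q'$. Lemmas D.1 and D.3 give

$$V_n(q')-V_n(q)\le4L(\Delta_0+1)\|q-q'\|.\tag{13}$$

Put $k=L\lceil\log_2(16L)\rceil$. If $n\le H+k$, then $\Delta_0\le H+k$. Otherwise, let $q^+$ and $q^-$ maximize and minimize $V_n$ on $\mathcal B$.

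From $q^-$, run the randomized policy in the definition of regularity. The final state has a law $\bar q\in\mathcal B$ with $\bar q\ge\beta q^+$. Discard the history. Follow the policy that is optimal at $q^+$ for $k$ steps, and then act optimally. Write $\bar q_k$ and $q_k^+$ for the filters started at $\bar q$ and $q^+$, after those $k$ steps. This strategy shows

$$V_n(q^-)\ge\mathbb E_{\bar q}V_n(\bar q_k)-(H+k).$$

The law of the observations from $\bar q$ is at least $\beta$ times their law from $q^+$. Since $V_n(\bar q_k)-V_n(q^-)\ge0$,

$$H+k\ge\beta\,\mathbb E_{q^+}\big[V_n(\bar q_k)-V_n(q^-)\big].$$

Optimality gives $\mathbb E_{q^+}V_n(q_k^+)\ge V_n(q^+)-k$. Lemma D.1 gives $\mathbb E_{q^+}\|q_k^+-\bar q_k\|\le1/(8L)$. With (13), we obtain

$$H+k\ge\beta\Big(\Delta_0-k-\frac{\Delta_0+1}2\Big).$$

Thus $\Delta_0\le2(H+k)/\beta+2k+1$, whatever $m$ is.

Finally, $\max_{\mathcal B}V_n$ is subadditive in $n$ and $\min_{\mathcal B}V_n$ is superadditive. By Fekete's lemma and the span bound, they have a common growth rate $\rho$, and $\min_{\mathcal B}V_n\le n\rho\le\max_{\mathcal B}V_n$. This proves the second claim. ∎
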